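# On the breakdown of spatial quantiles: a complete criterion, rates and directions in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Konen and Paindaveine showed that, in $\mathbb R^d$, a single index $\tilde\alpha$ governs the breakdown of a spatial quantile. Their theorem leaves part of the critical case $\tilde\alpha=1$ undecided, and it gives neither the rate nor the direction of divergence. Working in a separable Hilbert space, we introduce an explicit second-order version of their index. It yields a necessary and sufficient condition for breakdown, together with the order of divergence, when ties between minimizers are resolved by the midpoint. We only assume that the ground measures are bounded in probability, that the contamination leaves every ball, and that its weight tends to a limit below one. For boundedly supported ground measures, we show that dilating a non-degenerate critical contamination by a factor $r$ makes the quantile grow like $r^{1/3}$. Finally, in dimension at least two and above the relevant breakdown threshold, we prove that the possible directions of escape form an explicit spherical cap, both for arbitrary and for symmetric contamination. The quantile need not escape in the direction of the outliers.

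*Keywords:* Breakdown, Contamination, Hilbert spaces, Robustness, Spatial quantiles

## 1. Introduction

Spatial (or geometric) quantiles extend univariate quantiles through a convex minimization problem that makes sense in any dimension; see [1] and [5]. Throughout, $\mathcal H$ is a real separable Hilbert space with unit sphere $\mathbb S$, and $B_R$ is the closed ball of radius $R$ centred at the origin. We write $S(x)=x/\|x\|$, with $S(0)=0$, and $\pi_z$ for the orthogonal projection onto $\{z\}^\perp$. For a probability measure $P$ on $\mathcal H$ and $v\in\mathcal H$, let

$$M_v^P(\mu)=\int(\|x-\mu\|-\|x\|)\,dP(x)-\langle v,\mu\rangle .\tag{1.1}$$

We fix an order $\alpha\in[0,1)$ and a direction $u\in\mathbb S$, and we put $a=\alpha u$. A *quantile* of $P$ is a minimizer of $M_a^P$. The quantiles form a segment, which is a single point unless $P$ is concentrated on a line. As in [7], $\mu_{\alpha,u}(P)$ denotes its midpoint.

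The breakdown point of the spatial median has long been known to be one half ([4], [8]). Konen and Paindaveine [7] proved that the breakdown point of $\mu_{\alpha,u}$ at a sample of size $n$ is $\lceil n(1-\alpha)/2\rceil/n$. Breakdown points have also been studied for M-quantiles in Hilbert spaces [6] and for quantiles on Hadamard manifolds [12]. On the quantitative side, [9] bounds the displacement of the median when a ball carries more than half of the mass. Moment-free upper and lower bounds on the norm of quantiles in $\mathbb R^d$ are given in [13], but they do not match in general.

To our knowledge, the finest result for a *given* contamination scheme is Theorem 4.1 of [7]. It concerns measures $P_k=(1-c)Q_k+c\Lambda_k$ on $\mathbb R^d$, where $Q_k\to Q$ weakly, $\Lambda_k$ leaves every compact set, and $\int S\,d\Lambda_k\to w$. Write $(a+cw)/(1-c)=\tilde\alpha\tilde u$, with $\tilde\alpha\geq 0$ and $\|\tilde u\|=1$. Then $\mu_{\alpha,u}(P_k)$ stays bounded if $\tilde\alpha<1$ and diverges if $\tilde\alpha>1$. For $\tilde\alpha=1$, it diverges if $Q$ is not concentrated on a halfline with direction $-\tilde u$, and also in one exactly collinear configuration.

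Three questions remain. First, the other critical configurations are undecided, and we will see that $Q$ and $w$ do not suffice to decide them. Second, the theorem is finite-dimensional. Third, it does not say how fast or in which direction the quantile diverges. The extension to Hilbert spaces and the question of directions are posed as open problems in Section 6 of [7].

This paper addresses all three. In Section 2, we obtain non-asymptotic upper and lower bounds of the same order on the size of a quantile. In Section 3, we deduce our main result, a necessary and sufficient condition for breakdown, and we extend the theorem of [7] to Hilbert spaces. In Section 4, we study exact rates and directions of escape. Section 5 contains final comments, and the proofs are given in three appendices.

## 2. The size of spatial quantiles: a non-asymptotic approach

The idea behind the index $\tilde\alpha$ of [7] is that remote mass acts on a quantile as a change of $a$. We apply this idea at a finite radius and add two second-order terms.

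Fix a probability measure $P$ and a radius $R>0$ with $p:=P(B_R)>0$. Let $m:=p^{-1}\int_{B_R}x\,dP(x)$, and define $\gamma\ge0$ and $e\in\mathbb S$ by

$$\gamma e=\frac1p\Big(a+\int_{B_R^c}S(x-m)\,dP(x)\Big),\tag{2.1}$$

where $e$ is arbitrary if $\gamma=0$. Let further

$$\sigma^2:=\frac1p\int_{B_R}\|\pi_e(x-m)\|^2\,dP(x),\qquad \kappa:=\int_{B_R^c}\frac{\|\pi_e(x-m)\|^2}{\|x-m\|^3}\,dP(x).\tag{2.2}$$

These measure how far the inner and outer masses are from the line $m+\mathbb Re$. The first pushes the quantile outwards, whereas the second holds it back. Our *second-order index* is

$$\beta(R):=\gamma+\frac1{16}\Big(\frac{\sigma^2}{R^2}-R\kappa\Big).\tag{2.3}$$

We call $R$ *admissible* if $p>0$ and $\|m\|\le p^2R/800$. At such a radius, comparing $\beta(R)$ with one always gives information on the quantiles.

**Theorem 2.1.** *Let $P$ be a probability measure on $\mathcal H$ and let $R$ be admissible.*

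*(i) If $\beta(R)<1$, then every quantile of $P$ has norm less than $6R$.*

*(ii) If $\beta(R)\ge1$, then some quantile of $P$ has norm at least $p^2R/800$.*

For Part (i), we project the first-order condition on the direction of the quantile as seen from $m$. For Part (ii), we project it on $e$ and use Jensen's inequality to control the distance from the quantile to $m+\mathbb Re$; see Appendix A.

Beyond any radius whose ball has positive mass, the non-admissible radii have finite logarithmic measure. This leads to the following two-sided bound.

**Corollary 2.1.** *Let $R_0>0$ and $p_0>0$ satisfy $P(B_{R_0})\ge p_0$, and put*

$$R^*:=\sup\big(\{R_0\}\cup\{R\ge R_0: R\text{ is admissible and }\beta(R)\ge1\}\big).$$

*Then*

$$\frac{p_0^2}{2400}\,R^*\le R_0+\|\mu_{\alpha,u}(P)\|\le 7\exp(800/p_0^3)\,R^*.$$

The constants depend on $p_0$ only. In particular, they are free of $\alpha$, of the dimension and of the tails of $P$.

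## 3. A complete characterization of breakdown

We consider the following contamination model.

**Assumption (A).** $P_k=(1-c_k)Q_k+c_k\Lambda_k$, where $c_k\in[0,1)$ converges to $c<1$, and the probability measures $Q_k$ and $\Lambda_k$ satisfy

$$\lim_{R\to\infty}\inf_kQ_k(B_R)=1\qquad\text{and}\qquad\lim_{k\to\infty}\Lambda_k(B_R)=0\ \text{ for every }R>0.$$

Neither $(Q_k)$ nor the mean direction of $\Lambda_k$ has to converge. We write $\mu_k:=\mu_{\alpha,u}(P_k)$ and say that *breakdown occurs* if $\|\mu_k\|\to\infty$. We fix $R_0>0$ with $p_0:=\inf_kP_k(B_{R_0})>0$, and denote by $\beta_k$ and $R_k^*$ the quantities of Section 2 for $P_k$. Our main result is the following (see Appendix B for a proof).

**Theorem 3.1.** *Under Assumption (A), breakdown occurs if and only if, for every sufficiently large $R$,*

$$\beta_k(R)\ge1\quad\text{for all but finitely many }k.\tag{3.1}$$

*In all cases, $(R_0+\|\mu_k\|)/R_k^*$ is bounded away from zero and infinity.*

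The collinear case in Theorem 4.1(ii)b of [7] corresponds to equality in (3.1), since there $\gamma=1$ and $\sigma=\kappa=0$ for $R$ and then $k$ large. The criterion simplifies when the supports are separated.

**Assumption (B).** Assumption (A) holds, $Q_k(B_{\rho_0})=1$ for some fixed $\rho_0$, and $\Lambda_k(B_{r_k})=0$ for some $r_k\to\infty$.

Up to extracting subsequences, this covers every contamination of a fixed sample that spares at least one observation. Under (B), the quantities in (2.1)–(2.2) do not depend on $R\in[\rho_0,r_k]$. We denote them by $m_k,\gamma_k,e_k,\sigma_k,\kappa_k$. We also let $d_k:=\gamma_k-1$, with positive and negative parts $d_k^+$ and $d_k^-$.

**Corollary 3.1.** *Under Assumption (B), breakdown occurs if and only if*

$$\kappa_k+d_k^-=o(\sigma_k^2+d_k^+),\tag{3.2}$$

*in the sense that, for every $\varepsilon>0$, we have $\kappa_k+d_k^-\le\varepsilon(\sigma_k^2+d_k^+)$ for all large $k$.*

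As an illustration, take $\mathcal H=\mathbb R^2$, $\alpha=0$ and $c_k=1/2$. Let $Q_k$ be uniform on the points $(0,\pm\epsilon_k)$, with $0<\epsilon_k\to0$, and let $\Lambda_k$ be uniform on the points $(k,\pm1)$. For every such $(\epsilon_k)$, the limit $Q$ is the Dirac measure $\delta_0$, $w=(1,0)$ and $\tilde\alpha=1$, so the theorem of [7] gives no conclusion. Here $\sigma_k=\epsilon_k$, $d_k\sim-1/(2k^2)$ and $\kappa_k\sim1/(2k^3)$. By (3.2), breakdown occurs exactly when $k\epsilon_k\to\infty$. This can be checked directly: the median is the point $(k\epsilon_k/(1+\epsilon_k),0)$ where the diagonals cross.

We now turn to the form that the theorem of [7] takes in Hilbert spaces. Let

$$v_k:=\frac1{1-c_k}\Big(a+c_k\int S\,d\Lambda_k\Big).$$

This sequence may have no subsequence that converges in norm. Along subsequences, however, we always have

$$v_k\to v\ \text{ weakly}\qquad\text{and}\qquad\|v_k-v\|\to\omega\tag{3.3}$$

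for some $v\in\mathcal H$ and $\omega\geq0$. One extra dimension accounts for the loss of compactness. Put $\tilde v:=(v,\omega)\in\mathcal H\times\mathbb R$ and $\tilde\alpha:=\|\tilde v\|=\lim_k\|v_k\|$. When $Q_k\to Q$ weakly, put $\tilde Q:=Q\otimes\delta_0$ and $\tilde M:=M_{\tilde v}^{\tilde Q}$.

**Theorem 3.2.** *Let Assumption (A) and (3.3) hold.*

*(i) If $\tilde\alpha>1$, then breakdown occurs.*

*(ii) If $\tilde\alpha=1$, $Q_k\to Q$ weakly, and $\tilde Q$ is not concentrated on a halfline with direction $-\tilde v$, then breakdown occurs.*

*(iii) If $\tilde\alpha<1$, then $(\mu_k)$ is bounded. If moreover $Q_k\to Q$ weakly and $\tilde M$ has a unique minimizer $(\nu,b)$, then*

$$\|\mu_k-\nu-bS(v_k-v)\|\to0 .$$

If $\omega=0$, then the minimizers of $\tilde M$ are the points $(\nu,0)$ where $\nu$ minimizes $M_v^Q$. We then recover the conclusions of [7], with convergence in norm.

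The case $\omega>0$ has no finite-dimensional analogue. For instance, let $\Lambda_k=\delta_{k\xi_k}$ with $(\xi_k)$ orthonormal. The mean directions converge weakly to zero, which would suggest the breakdown threshold $c=1-\alpha$. Theorem 3.2 shows that the threshold is $(1-\alpha^2)/2$.

## 4. Rates and directions of escape

Theorem 3.1 gives the order of divergence. Under (B), we can find an asymptotic equivalent in the range where the quantile diverges more slowly than the contamination.

**Theorem 4.1.** *Let Assumption (B) hold, with $\sigma_k+\kappa_k>0$. Assume that the equation*

$$\frac{\kappa_k}{1-c_k}\,t-\frac{\sigma_k^2}{2t^2}=d_k\tag{4.1}$$

*has a (necessarily unique) positive root $t_k$, with $t_k\to\infty$ and $t_k/r_k\to0$. Then $\|\mu_k/t_k-e_k\|\to0$.*

For $\kappa_k=0$, equation (4.1) reads $t^2(1-\gamma_k)=\sigma_k^2/2$, which is the relation found in [3] for extreme quantiles of a fixed distribution. Exactly at the breakdown threshold, the two terms on the left of (4.1) typically balance each other instead.

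**Corollary 4.1.** *Let $c_k=c\in(0,1)$, and let $Q_k=Q$ have bounded support and mean $m$. Let $\Lambda_k$ be the distribution of $r_kY$, where $\|Y\|\ge1$ almost surely and $r_k\to\infty$. Assume that $\tilde u:=(a+c\,\mathrm E[S(Y)])/(1-c)$ has norm one, and that*

$$\sigma_Q^2:=\int\|\pi_{\tilde u}(x-m)\|^2\,dQ(x)>0,\qquad\kappa_Y:=\mathrm E\bigg[\frac{\|\pi_{\tilde u}Y\|^2}{\|Y\|^3}\bigg]>0 .$$

*Then*

$$r_k^{-1/3}\mu_k\to\Big(\frac{(1-c)\sigma_Q^2}{2c\kappa_Y}\Big)^{1/3}\tilde u .$$

We next consider directions for general contaminations. In the critical case, the answer resembles the one known for extreme quantiles ([3], [10]). In general, the direction can be read off at the scale $R_k^*$.

**Theorem 4.2.** *Let Assumption (A) hold and assume that breakdown occurs.*

*(i) If $\|v_k\|\to1$, then $\|S(\mu_k)-v_k\|\to0$.*

*(ii) Let $P_k'$ be the image of $P_k$ under $x\mapsto x/R_k^*$. Assume that $P_k'$ has a decomposition $(1-c_k')Q_k'+c_k'\Lambda_k'$ satisfying (A), such that $Q_k'\to Q'$ weakly and the associated vectors $v_k'$ converge in norm to $v'$. Then $M_{v'}^{Q'}$ has non-zero minimizers, they all have the same direction $\theta$, and $S(\mu_k)\to\theta$.*

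In finite dimension, every subsequence has a further subsequence that meets the assumption in (ii). To see this, extract a vague limit of $P_k'$, split $P_k'$ at a radius that grows slowly enough, and extract a limit of $v_k'$. Thus (ii) identifies all limiting directions in $\mathbb R^d$.

For the schemes discussed in [7], the answer is explicit. Call $\theta$ the *escape direction* of $(\Lambda_k)$ if breakdown occurs and $S(\mu_k)\to\theta$. Consider the spherical cap

$$\mathcal C(c):=\{\theta\in\mathbb S:\|a-(1-c)\theta\|\le c\}=\{\theta\in\mathbb S:2\alpha(1-c)\langle u,\theta\rangle\ge1+\alpha^2-2c\}.$$

**Theorem 4.3.** *Let $\dim\mathcal H\ge2$ and $c_k=c$. Fix $(Q_k)$, and consider sequences $(\Lambda_k)$, both as in Assumption (A).*

*(i) If $c>(1-\alpha)/2$, then the set of all escape directions is $\mathcal C(c)$.*

*(ii) If $c>1-\alpha$, then the set of escape directions obtained with $\Lambda_k$ symmetric about the origin is $\mathcal C(c/2)$.*

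*(iii) Let $\Lambda_k=\delta_{r_kz}$, where $r_k\to\infty$, $z\in\mathbb S$ and $\|a+cz\|>1-c$. If $z\in\mathcal C(c)$, then $\mu_k/r_k\to z$. Otherwise, the escape direction is the point $\theta\ne z$ of the shorter great-circle arc from $u$ to $z$ that satisfies*

$$\langle u,\theta\rangle=\frac{1+\alpha^2-2c}{2\alpha(1-c)}.$$

Part (ii) answers the question raised in [7] about symmetric schemes. It was also suggested there that quantiles probably follow a contamination placed in a single direction. Part (iii) shows that this can fail: for $\alpha=c=1/2$ and $z\perp u$, the escape direction makes an angle $\pi/3$ with $u$ rather than $\pi/2$.

## 5. Summary and final comments

Two explicit second-order terms turn the index of [7] into a necessary and sufficient condition for breakdown in any separable Hilbert space, and they also provide the order of divergence. We have not tried to optimize the constants in Section 2.

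Some restrictions remain. The exact asymptotics of Theorem 4.1 are proved only under the support conditions in (B). In infinite dimension, the convergence required in Theorem 4.2(ii) is a real assumption. Finally, our estimates rely on the inner product, and we do not know what should replace (2.3) in a Banach space.

## Appendix A: Proofs for Section 2

We will use the inequality

$$\|S(x)-S(x')\|\le2\|x-x'\|/\|x\|,\qquad x\ne0;\tag{A.1}$$

see Lemma A.1 in [7]. For $x'=0$, it remains true when $S(x')$ is replaced with any vector of $B_1$. The first lemma gathers standard facts (see [1], [4]), which we prove for completeness.

**Lemma A.1.** *(i) A point $\mu$ minimizes $M_v^P$ if and only if there is a map $s:\mathcal H\to B_1$, called a sign map at $\mu$, such that $s(x)=S(\mu-x)$ for $x\ne\mu$ and $\int s\,dP=v$. It is the only minimizer if $\|\int S(\mu-x)\,dP(x)-v\|<P(\{\mu\})$.*

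*(ii) If $\mu\ne\mu'$ both minimize $M_v^P$, then $P$-almost every point lies on the line through $\mu$ and $\mu'$, and not strictly between them.*

*(iii) The quantiles of $P$ form a non-empty compact segment. If $P(B_{R_0})>0$, then each quantile $\mu$ satisfies $\|\mu\|\le2\|\mu_{\alpha,u}(P)\|+3R_0$.*

PROOF OF LEMMA A.1. (i) By dominated convergence, the derivative of $M_v^P$ at $\mu$ in direction $h$ is $\langle\int S(\mu-x)\,dP(x)-v,h\rangle+P(\{\mu\})\|h\|$. Both claims follow from convexity.

(ii) The function $M_v^P$ is constant on $[\mu,\mu']$. Hence $\|2x-\mu-\mu'\|=\|x-\mu\|+\|x-\mu'\|$ for $P$-almost every $x$, which is the claim.

(iii) For every $R$, we have $M_a^P(\mu)\ge(2P(B_R)-1-\alpha)\|\mu\|-2R$. Thus $M_a^P$ is coercive, convex and continuous, so its minimizers form a non-empty, closed, bounded and convex set. By (ii), three non-collinear minimizers would give three lines of full measure with empty intersection. The set is therefore a segment. If it is not a point, then (ii) provides $x_0\in B_{R_0}$ on its line and outside its relative interior. Then $\|\mu-x_0\|\le2\|\mu_{\alpha,u}(P)-x_0\|$, which gives the bound. □

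The next two lemmas concern a splitting $P=P_1+P_2$ into non-negative measures with the following properties. The measure $P_1$ has mass $p>0$ and barycentre $m$, and is concentrated on $\{\|x-m\|\le\rho\}$. The measure $P_2$ is concentrated on $\{\|x-m\|\ge r\}$, where $r>0$.

We define $\gamma,e,\sigma,\kappa$ by (2.1)–(2.2), with $P_1$ and $P_2$ in place of the restrictions of $P$ to $B_R$ and $B_R^c$. In both proofs, we translate so that $m=0$. If $\mu$ is a quantile with sign map $s$, then

$$p\gamma e=\int s\,dP_1+\int(s+S)\,dP_2 .\tag{A.2}$$

**Lemma A.2.** *Let $\mu$ be a quantile with $\|\mu-m\|\ge T>\rho$. Put $\varepsilon:=\|S(\mu-m)-e\|$ and $g:=\int_0^T(1+\tau/r)^{-3}d\tau$. Then*

$$\gamma\Big(1-\frac{\varepsilon^2}2\Big)\ge1-\frac{\min(\rho,\sigma+\rho\varepsilon)^2}{2(T-\rho)^2}+\frac gp\Big(\sqrt\kappa-\frac{\varepsilon}{\sqrt r}\Big)_+^2 .$$

PROOF OF LEMMA A.2. Take the inner product of (A.2) with $\theta:=S(\mu)$. The left-hand side becomes $p\gamma(1-\varepsilon^2/2)$.

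If $\|x\|\le\rho$, then $\langle\mu-x,\theta\rangle\ge T-\rho$, so that

$$\langle s(x),\theta\rangle\ge\Big(1+\frac{\|\pi_\theta x\|^2}{(T-\rho)^2}\Big)^{-1/2}\ge1-\frac{\|\pi_\theta x\|^2}{2(T-\rho)^2}.$$

If $\|x\|\ge r$ and $\pi_\theta x\ne0$, then differentiating $\tau\mapsto\langle S(\tau\theta-x),\theta\rangle$ gives

$$\langle s(x)+S(x),\theta\rangle=\int_0^{\|\mu\|}\frac{\|\pi_\theta x\|^2}{\|\tau\theta-x\|^3}\,d\tau\ge g\,\frac{\|\pi_\theta x\|^2}{\|x\|^3},$$

because $\|\tau\theta-x\|\le(1+\tau/r)\|x\|$. The resulting lower bound also holds if $\pi_\theta x=0$, since then either $S(x)=\theta$ or $s(x)=\theta$.

Finally, $\|\pi_\theta x\|\le\|x-\langle x,e\rangle\theta\|\le\|\pi_ex\|+\varepsilon\|x\|$, and the same holds with $e$ and $\theta$ exchanged. Minkowski's inequality then yields

$$\frac1p\int\|\pi_\theta x\|^2dP_1\le\min(\rho,\sigma+\rho\varepsilon)^2,\qquad\int\frac{\|\pi_\theta x\|^2}{\|x\|^3}\,dP_2\ge\Big(\sqrt\kappa-\frac\varepsilon{\sqrt r}\Big)_+^2 .$$

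Combining these estimates proves the lemma. □

**Lemma A.3.** *Let $\mu$ be a quantile with sign map $s$ and $\|\mu-m\|\le T<r$. Put*

$$j:=\frac1p\int(1-\langle s,e\rangle)\,dP_1,\qquad\zeta:=\sqrt{\frac{2(T+\rho)j}r},\qquad N:=\sqrt{T\kappa}+\frac{T\zeta}r .$$

*Then*

$$j\ge\frac{\sigma^2}{2(T+\rho)^2}\qquad\text{and}\qquad p(\gamma-1+j)\le\Big(1-\frac Tr\Big)^{-3}N(N+\zeta).$$

PROOF OF LEMMA A.3. Let $y:=\|\pi_e\mu\|$. Since $\|s\|\le1$ and $\mu-x=\|\mu-x\|s(x)$, we have, for $\|x\|\le\rho$,

$$1-\langle s(x),e\rangle\ge\tfrac12\|s(x)-e\|^2\ge\tfrac12\|\pi_es(x)\|^2\ge\frac{\|\pi_e(\mu-x)\|^2}{2(T+\rho)^2}.$$

As $P_1$ is centred, $\int\|\pi_e(\mu-x)\|^2dP_1=p(\sigma^2+y^2)$. This proves the first claim.

Jensen's inequality for the convex function $z\mapsto\|z\|-\langle z,e\rangle$ gives

$$\|\mu\|-\langle\mu,e\rangle\le\frac1p\int\|\mu-x\|(1-\langle s(x),e\rangle)\,dP_1(x)\le(T+\rho)j .$$

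Multiplying by $\|\mu\|+\langle\mu,e\rangle\le2T$, we obtain

$$y\le\zeta\sqrt{Tr}.\tag{A.3}$$

Now fix $x$ with $\|x\|\ge r$, and let $\lambda:=(1-T/r)^{-1}$. For $\tau\in[0,1]$, the vector $z=\tau\mu-x$ satisfies $\|z\|\ge\|x\|/\lambda$. Differentiating $S(z)$ in $\tau$ gives

$$\langle s(x)+S(x),e\rangle=\int_0^1\frac{\langle\pi_z\mu,\pi_ze\rangle}{\|z\|}\,d\tau .$$

Here $\|\pi_z\mu\|\le T\|\pi_ze\|+y$ and $\|\pi_ze\|=\|\pi_ez\|/\|z\|\le(\|\pi_ex\|+y)/\|z\|$. With $\varphi(x):=\sqrt T(\|\pi_ex\|+y)\|x\|^{-3/2}$, these bounds and (A.3) give

$$\langle s(x)+S(x),e\rangle\le\lambda^3\big(\varphi(x)^2+\zeta\varphi(x)\big).$$

By Minkowski's inequality and (A.3), $\|\varphi\|_{L^1(P_2)}\le\|\varphi\|_{L^2(P_2)}\le N$. The second claim follows by taking the inner product of (A.2) with $e$. □

We can now prove Theorem 2.1.

PROOF OF THEOREM 2.1. By scaling, we may assume that $R=1$. We split $P$ into its restrictions to $B_1$ and $B_1^c$. Since $\|m\|\le1/2$, the lemmas apply with $\rho=3/2$ and $r=1/2$.

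(i) Suppose that a quantile has norm at least 6. Lemma A.2 applies with $T=11/2$, for which $g\ge1/8$. Bounding the minimum there by $\rho$ gives $\gamma\ge119/128$. Bounding its square by $2\sigma^2+2\rho^2\varepsilon^2$ then gives

$$\gamma-1+\frac{\sigma^2}{16}\ge\Big(\frac{119}{256}-\frac9{64}\Big)\varepsilon^2+\frac18(\sqrt\kappa-\sqrt2\varepsilon)_+^2\ge\frac18\Big(2\varepsilon^2+(\sqrt\kappa-\sqrt2\varepsilon)_+^2\Big)\ge\frac\kappa{16}.$$

Hence $\beta(1)\ge1$.

(ii) Let $T:=p^2/400$. By admissibility, it is enough to find a quantile at distance more than $T$ from $m$. Suppose then that a quantile $\mu$ satisfies $\|\mu-m\|\le T$. In Lemma A.3, we have $T+\rho\le2$, so that $j\ge\sigma^2/8$ and $\zeta\le\sqrt{8j}$. Moreover,

$$(1-T/r)^{-3}\le1.02,\qquad N\le\frac p{20}(\sqrt\kappa+0.3\sqrt j),\qquad N+\zeta\le0.05\sqrt\kappa+3\sqrt j .$$

Using $3.015\sqrt{\kappa j}\le\kappa+2.3j$, we obtain

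$$\gamma-1+j\le0.051\big(0.05\kappa+3.015\sqrt{\kappa j}+0.9j\big)\le0.054\kappa+0.17j .$$

Since $\sigma^2/16\le j/2$, it follows that

$$0\le\beta(1)-1\le-0.33j-0.008\kappa .$$

Therefore $j=\kappa=\sigma=0$ and $\gamma=1$. So $P$ is concentrated on $m+\mathbb Re$. Also, $s=e$ holds $P_1$-almost everywhere, which implies that $\langle x-m,e\rangle\le T$ for $P_1$-almost every $x$.

Let $\mu':=m+e/4$. Then $S(\mu'-x)$ equals $e$ for $P_1$-almost every $x$, and equals $-S(x-m)$ for $P_2$-almost every $x$. By (2.1), $\int S(\mu'-x)\,dP(x)=a$. Thus $\mu'$ is a quantile at distance $1/4>T$ from $m$. □

PROOF OF COROLLARY 2.1. If $R\ge R_0$ is admissible and $\beta(R)\ge1$, then Theorem 2.1(ii) and Lemma A.1(iii) give $p_0^2R/800\le3(R_0+\|\mu_{\alpha,u}(P)\|)$. This proves the lower bound, and shows that $R^*<\infty$.

For the upper bound, let $h(R):=R^{-1}\int_{B_R}\|x\|\,dP(x)$. By Fubini's theorem, $\int_0^\infty h(R)\,dR/R\le1$. Since $h(R)\ge p\|m\|/R$,

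$$\text{every }R\ge R_0\text{ with }h(R)\le p_0^3/800\text{ is admissible.}\tag{A.4}$$

Hence the interval $(R^*,R^*\exp(800/p_0^3)]$ contains an admissible radius $R$. By definition of $R^*$, we have $\beta(R)<1$, and Theorem 2.1(i) concludes the proof. □

## Appendix B: Proofs for Section 3

PROOF OF THEOREM 3.1. The function $h$ associated with $P_k$ satisfies

$$h(R)\le\sup_l\int\min(\|x\|/R,1)\,dQ_l(x)+\Lambda_k(B_R).$$

By (A), the first term tends to zero as $R\to\infty$. Thus (A.4) shows that every sufficiently large $R$ is admissible for all but finitely many $P_k$.

If breakdown occurs, then for such an $R$ we eventually have $\|\mu_k\|\ge6R$, and Theorem 2.1(i) gives (3.1). Conversely, assume (3.1) for all large $R$. Theorem 2.1(ii) and Lemma A.1(iii) give $\liminf_k(2\|\mu_k\|+3R_0)\ge p_0^2R/800$ for all large $R$, so breakdown occurs. The last claim is Corollary 2.1. □

PROOF OF COROLLARY 3.1. For $R\ge\max(\rho_0,16)$ and $k$ large, the condition $\beta_k(R)\ge1$ reads

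$$\frac R{16}\kappa_k+d_k^-\le\frac{\sigma_k^2}{16R^2}+d_k^+ .\tag{B.1}$$

Clearly, (3.2) implies (B.1) for every fixed $R$ and all large $k$. Conversely, considering the cases $d_k\ge0$ and $d_k<0$ separately shows that (B.1) implies $\kappa_k+d_k^-\le(16/R)(\sigma_k^2+d_k^+)$. The result follows from Theorem 3.1. □

The proof of Theorem 3.2 requires two lemmas. We let $s_k$ be a sign map at $\mu_k$.

**Lemma B.1.** *Let Assumption (A) hold. (i) If $(\mu_k)$ is bounded, then $\int s_k\,dQ_k-v_k\to0$. (ii) If $\|\mu_k\|\to\infty$, then $\int s_k\,dQ_k-S(\mu_k)\to0$ and $\liminf_k\langle v_k,S(\mu_k)\rangle\ge1$.*

PROOF OF LEMMA B.1. Since $\int s_k\,dP_k=a$,

$$v_k=\int s_k\,dQ_k+\frac{c_k}{1-c_k}\int(s_k+S)\,d\Lambda_k .\tag{B.2}$$

By (A.1), $\|s_k(x)+S(x)\|\le2\min(1,\|\mu_k\|/\|x\|)$ for $x\neq0$, which gives (i). Likewise, $\|s_k(x)-S(\mu_k)\|\le2\min(1,\|x\|/\|\mu_k\|)$, which gives the first claim in (ii). Adding the inequalities

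$$\langle s_k(x),\mu_k\rangle\ge\|\mu_k-x\|-\|x\|\quad\text{and}\quad\langle S(x),\mu_k\rangle\ge\|x\|-\|\mu_k-x\|$$

shows that $\langle s_k+S,\mu_k\rangle\ge0$. The second claim thus follows from (B.2). □

The next lemma passes from weak to strong convergence. For related consistency results with a fixed index, see [11].

**Lemma B.2.** *Assume (A) and (3.3), that $Q_k\to Q$ weakly, and that $(\mu_k)$ is bounded. Then every subsequence has a further subsequence along which $\|\mu_k-\nu-bS(v_k-v)\|\to0$, for some minimizer $(\nu,b)$ of $\tilde M$. If $\omega=0$, then $b=0$.*

PROOF OF LEMMA B.2. By Lemmas A.1(i) and B.1(i), $\mu_k$ minimizes $M_{\hat v_k}^{Q_k}$ for some $\hat v_k$ with $\|\hat v_k-v_k\|\to0$. For $\mu$ in a bounded set, the functions $x\mapsto\|x-\mu\|-\|x\|$ are uniformly bounded and 2-Lipschitz. On a separable metric space, weak convergence of probability measures is uniform over such classes (Theorem 11.3.3 in [2]). Hence, for every bounded sequence $(z_k)$,

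$$M_{v_k}^Q(\mu_k)\le M_{v_k}^Q(z_k)+o(1).\tag{B.3}$$

Suppose that $z_k\to z$ weakly, $\|z_k-z\|\to b'$ and $\langle v_k-v,z_k-z\rangle\to\ell'$. Then $\|x-z_k\|^2\to\|x-z\|^2+b'^2$ for every $x$, and $\langle v_k,z_k\rangle\to\langle v,z\rangle+\ell'$. By dominated convergence,

$$M_{v_k}^Q(z_k)\to\tilde M(z,b')+\omega b'-\ell'.$$

Extract a subsequence along which $(\mu_k)$ has such limits, say $\nu$, $b$ and $\ell$. By the Cauchy–Schwarz inequality, $\ell\le\omega b$.

If $\omega=0$, then $\ell=0$, and (B.3) with constant $z_k$ gives $\tilde M(\nu,b)\le\inf_z\tilde M(z,0)$. In this case $\tilde M(z,b')>\tilde M(z,0)$ whenever $b'\ne0$. So $b=0$, and $(\nu,0)$ minimizes $\tilde M$.

If $\omega>0$, then take $z_k=z+b'S(v_k-v)$ with $b'\ge0$, for which $\ell'=\omega b'$. Since $\tilde M(z,-b')\ge\tilde M(z,b')$, (B.3) gives $\tilde M(\nu,b)+\omega b-\ell\le\inf\tilde M$. Thus $(\nu,b)$ minimizes $\tilde M$ and $\ell=\omega b$. Consequently,

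$$\|\mu_k-\nu-bS(v_k-v)\|^2\to2b^2-2b\ell/\omega=0.\qquad\square$$

PROOF OF THEOREM 3.2. By Lemma B.1, a bounded subsequence of $(\mu_k)$ forces $\tilde\alpha\le1$, and a subsequence going to infinity forces $\tilde\alpha\ge1$. This proves (i) and the boundedness in (iii). The rest of (iii) follows from Lemma B.2.

In (ii), suppose that $(\mu_k)$ has a bounded subsequence. By Lemma B.2, $\tilde M$ has a minimizer $\tilde z$. Its sign map takes values in the unit ball and integrates to the unit vector $\tilde v$, so it equals $\tilde v$ almost everywhere. Then $\tilde Q$ is concentrated on $\{\tilde z-\lambda\tilde v:\lambda\ge0\}$, a contradiction. □

## Appendix C: Proofs for Section 4

PROOF OF THEOREM 4.1. We use the splitting $P_1=(1-c_k)Q_k$, $P_2=c_k\Lambda_k$, with $\rho=2\rho_0$ and $r=r_k-\rho_0$. Put

$$A_k:=\frac{t_k\kappa_k}{1-c_k}\qquad\text{and}\qquad D_k:=\frac{\sigma_k^2}{2t_k^2}.$$

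Then $d_k=A_k-D_k$ and $A_k+D_k>0$. Since $\kappa_k\le1/r$ and $\sigma_k\le\rho$, both $A_k$ and $D_k$ tend to zero, so $\gamma_k\to1$. Fix $\lambda>0$ and let $T=\lambda t_k$. Note that $T\to\infty$ and $T/r\to0$.

Along any subsequence with $\|\mu_k-m_k\|\le T$, Lemma A.3 applies with $\zeta=o(1)\sqrt j$. Thus $N(N+\zeta)\le(1+o(1))T\kappa_k+o(1)j$, and the two inequalities of the lemma give

$$d_k\le(\lambda+o(1))A_k-(1-o(1))j\le(\lambda+o(1))A_k-(\lambda^{-2}-o(1))D_k .$$

For $\lambda<1$, this contradicts $d_k=A_k-D_k$.

Along any subsequence with $\|\mu_k-m_k\|\ge T$, Lemma A.2 applies with $g\sim T$ and $\varepsilon=\varepsilon_k:=\|S(\mu_k-m_k)-e_k\|$. For $\eta\in(0,1)$,

$$(\sigma_k+\rho\varepsilon_k)^2\le(1+\eta)\sigma_k^2+\frac{2\rho^2\varepsilon_k^2}\eta,\qquad\Big(\sqrt{\kappa_k}-\frac{\varepsilon_k}{\sqrt r}\Big)_+^2\ge(1-\eta)\kappa_k-\frac{\varepsilon_k^2}{\eta r}.$$

Let $\eta\to0$ so slowly that $\eta T^2\to\infty$ and $\eta r/T\to\infty$. We obtain

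$$d_k\ge(\tfrac12-o(1))\varepsilon_k^2+(\lambda-o(1))A_k-(\lambda^{-2}+o(1))D_k .\tag{C.1}$$

For $\lambda>1$, this again contradicts $d_k=A_k-D_k$.

Hence $\|\mu_k-m_k\|/t_k\to1$. In particular, (C.1) holds with $\lambda=1/2$ for all large $k$, which gives $\varepsilon_k\to0$. Since $(m_k)$ is bounded, the result follows. □

PROOF OF COROLLARY 4.1. Assumption (B) holds with $r_k/2$ in place of $r_k$. By (A.1), $\gamma_ke_k=\tilde u+O(1/r_k)$. Thus $d_k=O(1/r_k)$, $e_k\to\tilde u$ and $\sigma_k\to\sigma_Q$. By dominated convergence, $r_k\kappa_k\to c\kappa_Y$. With $t=\tau r_k^{1/3}$, equation (4.1) becomes

$$\frac{r_k\kappa_k}{1-c}\,\tau-\frac{\sigma_k^2}{2\tau^2}=r_k^{2/3}d_k=o(1).$$

For large $k$, the left-hand side increases from $-\infty$ to $\infty$ on $(0,\infty)$. The root therefore exists and converges to $((1-c)\sigma_Q^2/(2c\kappa_Y))^{1/3}$. Theorem 4.1 gives the result. □

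PROOF OF THEOREM 4.2. (i) We have $\|S(\mu_k)-v_k\|^2=1+\|v_k\|^2-2\langle v_k,S(\mu_k)\rangle$, which tends to zero by Lemma B.1(ii).

(ii) By Theorem 3.1, $R_k^*\to\infty$, and the norm of $\mu_k/R_k^*=\mu_{\alpha,u}(P_k')$ is eventually bounded away from zero and infinity. By Lemma B.2 with $\omega=0$, every subsequence has a further subsequence converging to a non-zero minimizer of $M_{v'}^{Q'}$.

For every $\varepsilon>0$, the portmanteau theorem gives

$$Q'(B_\varepsilon)\ge\limsup_kQ_k'(B_\varepsilon)\ge\limsup_kP_k'(B_\varepsilon)\ge1-c .$$

Hence $Q'(\{0\})>0$. By Lemma A.1(ii), any two distinct minimizers are collinear with the origin, which is not strictly between them. All non-zero minimizers thus have the same direction, and the result follows. □

PROOF OF THEOREM 4.3. We first prove that escape directions belong to the stated caps. If $\theta$ is an escape direction, then Lemma B.1(ii) gives

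$$a=(1-c)\theta+c\int s_k\,d\Lambda_k+o(1),\tag{C.2}$$

so that $\theta\in\mathcal C(c)$.

Assume now that $\Lambda_k$ is symmetric, and let $G(x):=(s_k(x)+s_k(-x))/2$. For $x\ne\pm\mu_k$, both $s_k(x)$ and $s_k(-x)$ are unit vectors, so $\langle G(x),s_k(\pm x)\rangle=\|G(x)\|^2$. Since $2\mu_k=\|\mu_k-x\|s_k(x)+\|\mu_k+x\|s_k(-x)$, we get

$$2\langle G(x),\mu_k\rangle=(\|\mu_k-x\|+\|\mu_k+x\|)\|G(x)\|^2\ge2\|\mu_k\|\,\|G(x)\|^2 .$$

For $\mu_k\neq0$, this is equivalent to $\|G(x)-S(\mu_k)/2\|\le1/2$. The latter also holds for $x=\pm\mu_k$, because $s_k(-\mu_k)=S(\mu_k)$. By symmetry, $\int s_k\,d\Lambda_k=\int G\,d\Lambda_k$. Hence (C.2) gives $\|a-(1-c/2)\theta\|\le c/2$, that is, $\theta\in\mathcal C(c/2)$.

We turn to the converse inclusions. Let $\Lambda_k$ be the image under $x\mapsto r_kx$ of a fixed measure $\Lambda$ with $\Lambda(\{0\})=0$, where $r_k\to\infty$. The image of $P_k$ under $x\mapsto x/r_k$ converges weakly to $P':=(1-c)\delta_0+c\Lambda$. Theorem 3.2(iii), applied to these images with zero contamination weight, shows that

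$$\mu_k/r_k\to\mu_{\alpha,u}(P')\quad\text{whenever }P'\text{ has a unique quantile.}\tag{C.3}$$

If $\theta\in\mathbb S$ satisfies $\|a-(1-c)\theta\|<c$, take $\Lambda=\delta_\theta$. If it satisfies $\|a-(1-c/2)\theta\|<c/2$, take $\Lambda=(\delta_\theta+\delta_{-\theta})/2$. In each case, Lemma A.1(i) shows that $\theta$ is the unique quantile of $P'$, so $\theta$ is an escape direction.

Under the respective assumptions on $c$, the strict inequality holds at $\theta=u$. Every point $\theta$ of the cap is therefore a limit of points $\theta_n$ at which it is strict. Take $r_k=k$. By (C.3), we can choose $k_1<k_2<\cdots$ such that the scheme built from $\theta_n$ satisfies $\|\mu_k/k-\theta_n\|\le1/n$ for $k\ge k_n$. Using that scheme for $k_n\le k<k_{n+1}$ gives the escape direction $\theta$. This proves (i) and (ii).

For (iii), let $P'=(1-c)\delta_0+c\delta_z$. A non-trivial segment of quantiles of $P'$ would lie in $\mathbb Rz$. Lemma A.1(i) at one of its interior points would then give $a\in\{z,-z,(1-2c)z\}$, which is excluded by $\alpha<1$ and $\|a+cz\|>1-c$. So $P'$ has a unique quantile $q$, and $\mu_k/r_k\to q$ by (C.3). By Lemma A.1(i), $q\ne0$, and $q=z$ if and only if $z\in\mathcal C(c)$.

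If $z\notin\mathcal C(c)$, then $\theta:=S(q)$ satisfies $(1-c)\theta+cS(q-z)=a$. Hence $\|a-(1-c)\theta\|=c$ and

$$\Big(1-c+\frac{c\|q\|}{\|q-z\|}\Big)\theta=\alpha u+\frac c{\|q-z\|}\,z .\tag{C.4}$$

We have $\theta\ne z$ because $z\notin\mathcal C(c)$. We also have $\theta\ne u$, because $\alpha+c\geq\|a+cz\|>1-c$ makes the inequality defining $\mathcal C(c)$ strict at $u$. Thus (C.4) forces $\alpha>0$ and $z\ne\pm u$, and it places $\theta$ on the shorter arc from $u$ to $z$. Expanding $\|a-(1-c)\theta\|^2=c^2$ gives the stated value of $\langle u,\theta\rangle$. □
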